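# Sharp limits of the conditional AIC for selecting the covariance of random effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional AIC (cAIC) of Zheng, Cadigan and Thorson in Gaussian linear mixed-effects models. Cluster sizes may stay bounded, the error variance is estimated by marginal likelihood, and the random-effects covariance may be misspecified. For equal clusters and correlated Gaussian random effects with a regular spectrum, we exhibit families of models through the truth along which cAIC and its target, the conditional Akaike information (cAI), have opposite slopes. Thus cAIC selects a wrong covariance on one side of the truth, and exact evaluation of cAI does so on the other. With at least $n$ observations per random effect and finitely many candidates of limited complexity, the asymptotic worst-case ratio of the selected model's squared-error loss to the best candidate's is exactly
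$$\max\{2n/(2n-3),\ ne^{1/n}/(n-1)\}$$
for $n>3/2$, and is infinite for $1<n\le 3/2$. Among rules that use only the candidates' joint sufficient statistic, the optimal ratio is exactly $\{n+\sqrt{n^2+4n-4}\}/\{2(n-1)\}$. We also find sharp limits for the relative bias of the cAIC penalty.

*Keywords:* Mixed-effects model; Model selection; Conditional likelihood; Covariance misspecification; Oracle inequality; Minimax lower bound

## 1 Introduction

Mixed-effects models are often compared by how well they predict new observations that share the random effects (REs) of the data. Vaida and Blanchard (2005) formalized this goal as the conditional Akaike information (cAI) and estimated it by a conditional AIC (cAIC). Liang et al. (2008) and Greven and Kneib (2010) accounted for the estimation of variance components. Kawakubo and Kubokawa (2014) treated candidates that omit fixed effects.

Zheng, Cadigan and Thorson (2024), hereafter ZCT, proposed a cAIC that needs only Hessians of the joint likelihood. They state that its error is $O(1/n_t)$ for clusters of size $n_t$, and they report small relative biases for clusters of size 3 or 5. They leave open whether the criterion is robust to a misspecified RE distribution, and whether it identifies the true RE covariance among competing candidates.

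We answer these questions for Gaussian responses. Near a correlated true model, their criterion can rank covariance structures in the reverse of the order given by cAI. A more accurate evaluation would not identify the truth either, because cAI itself prefers some wrong covariances. We then compute the exact worst-case cost of selecting by cAIC, and the exact amount by which other likelihood-based criteria can reduce it.

Several earlier results are close to ours. Li (1987) proved asymptotic loss efficiency of the $C_L$ criterion of Mallows (1973). Yu et al. (2018) proved loss efficiency for a different conditional criterion in misspecified mixed models. Hurvich and Tsai (1989) studied the overfitting of AIC when the dimension is comparable to the sample size. Baraud et al. (2014) gave oracle inequalities for estimator selection with unknown variance, with lower bounds that match up to constant factors. To our knowledge, the reversal and the exact constants below are new. Our concentration step is standard (see Arlot and Bach, 2009), and our examples exploit the tendency of marginal likelihood to undersmooth, studied by Wahba (1985).

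Sec. 2 states the results. Sec. 3 constructs an age–year–cohort example and derives the lower bounds from it. Sec. 4 concludes, and the appendices contain the remaining proofs.

## 2 Methods

### 2.1 Notation and conditional AIC

Fix a real number $n>1$, put $\gamma=1/n$, and let the sample size $N$ tend to infinity. We call a sequence of selection problems *regular* if the following conditions hold.

**(A1)** The data are $y=\mu+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_N)$ and $\sigma^2>0$ is fixed and unknown. The conditional mean $\mu$ is independent of $\varepsilon$ and satisfies $\mathrm E\|\mu\|^2=O(N)$. It lies in a known subspace $\mathcal U$ of dimension $q\le N/n$, with orthogonal projection $P$.

**(A2)** There is a fixed number of candidates, each with a bounded number of parameters. Each has the form
$$y=X\beta+Z\Psi+e,\qquad \Psi\sim N(0,\Sigma),\qquad e\sim N(0,vI_N).$$
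The columns of $X$ and $Z$ lie in $\mathcal U$, and $X$ has full column rank or is absent. The variance $v>0$ varies freely of $\Sigma$. The maximum marginal likelihood estimator (MMLE) exists almost surely.

**(A3)** For given $(\Sigma,v)$, write the empirical Bayes fit as $Hy$, with $\beta$ estimated by generalized least squares. For each candidate, the set of matrices $H$ has a $1/N$-net in operator norm with at most $N^{O(1)}$ elements.

For a table with $n$ observations per cell, $\mathcal U$ is the space of cell means. Condition (A3) holds if $H$ is a Lipschitz function of a bounded parameter, with Lipschitz constant $N^{O(1)}$. It also holds whenever $\Sigma=\delta^2K$ with $K$ given. In that case $H$ increases with $\delta^2/v$ in the Loewner order, so $\|H-H'\|\le|\operatorname{tr}H-\operatorname{tr}H'|$.

Let $G=Z\Sigma Z^\top$ and $S=G(G+vI)^{-1}$. At the MMLE, define
$$\hat\mu=Hy,\qquad L=\|\hat\mu-\mu\|^2,\qquad \mathrm{RSS}=\|y-\hat\mu\|^2,\qquad a=\operatorname{tr}(S)/N\in[0,\gamma].$$
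A subscript $j$ indicates the candidate.

**Definition 1** (Vaida and Blanchard, 2005). Let $y^*$ be an independent replicate of $y$ given $\mu$. Then
$$\mathrm{cAI}=-2\,\mathrm E\log f(y^*\mid\hat\theta,\hat\Psi)=\mathrm E\{N\log(2\pi\hat v)+(N\sigma^2+L)/\hat v\}. \tag{1}$$

The criterion recommended by ZCT (their Method 2) is
$$\mathrm{cAIC}=-2\log f(y\mid\hat\theta,\hat\Psi)+2p_c+2\dim\Psi-2\operatorname{tr}(\ddot l_j^{-1}\ddot l_r). \tag{2}$$
Here $p_c$ counts the parameters of the conditional likelihood. The matrices $\ddot l_j$ and $\ddot l_r$ are the Hessians in $\Psi$ of the joint and RE log-densities. We define (2) by continuity when $\hat\Sigma$ is singular.

### 2.2 Accuracy of conditional AIC

Put $\tilde\sigma^2=\|\varepsilon\|^2/N$, and define
$$m=\frac{L}{N\tilde\sigma^2},\qquad \tilde m=\frac{\mathrm{RSS}}{N\tilde\sigma^2}-1+2a,\qquad \Phi(a,m)=\frac{e^a(1+m-2a)}{1-a}.$$
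Two lemmas reduce the analysis to the pair $(a,m)$. The first identity below is the familiar variance update for marginal likelihood (MacKay, 1992).

**Lemma 1.** *Under (A1) and (A2), $\hat v=\mathrm{RSS}/(N-\operatorname{tr}S)$, the penalty in (2) is $2p_c+2Na$, and*
$$\frac{\mathrm{cAIC}-2p_c}{N}=\log(2\pi\hat v)+1+a=\log(2\pi\tilde\sigma^2)+1+\log\Phi(a,\tilde m). \tag{3}$$

**Lemma 2.** *In a regular problem, $m=O_p(1)$. For every $\eta>0$ and $n'\in(1,n)$,*
$$|\tilde m-m|\le\eta m+O_p(N^{-1}\log N),\qquad \tilde m\ge n'a^2-O_p(N^{-1}\log N). \tag{4}$$

Now consider $T$ clusters of common integer size $n\ge2$, with indicator matrix $Z$ and $N=nT$. Let $\mu=Zu$ with $u\sim N(0,K)$. Assume that the eigenvalues of $K$ lie in a fixed interval $[k_-,k_+]\subset(0,\infty)$, and that their empirical distribution converges to a law $F$.

Let $\psi(t,k)$ be positive and smooth near $\{0\}\times[k_-,k_+]$. Assume that $\psi(0,k)=k$ and that $\chi(k)=\partial_t\log\psi(0,k)$ is strictly decreasing. The candidate $M_t$ has no fixed effects and has $\Sigma=\delta^2\psi(t,K)$, with $\delta^2$ and $v$ estimated. Thus $M_0$ is the true model.

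**Theorem 1.** *In this setting, suppose that $F$ is not a point mass. For each fixed $t$ close enough to zero, $\mathrm{cAIC}(M_t)/N\to\mathcal C(t)$ in probability and in mean, and $\mathrm{cAI}(M_t)/N\to\mathcal I(t)$. The limits satisfy $\mathcal C(0)=\mathcal I(0)$ and, for a constant $\kappa>0$,*
$$\mathcal C(t)-\mathcal C(0)=-\kappa t+O(t^2),\qquad \mathcal I(t)-\mathcal I(0)=\kappa t+O(t^2). \tag{5}$$

The theorem covers stationary AR(1) REs with nonzero correlation. The choice $\psi=k+t$ then shrinks all autocorrelations by a common factor. For an AR(1) process on a circle, $\psi=k/(1+tk)$ changes the autoregressive coefficient. With correlation 0.8, unit variances, $n=3$ and $\psi=k+t$, Eq. (B.1) gives $\kappa\approx0.043$.

Suppose that $M_0$ is compared with $M_t$ for a small $t\ne0$. With probability tending to one, cAIC selects the model with the *larger* cAI. For $t>0$ this is the wrong model. For $t<0$, any estimator of cAI with error $o_p(N)$ selects the wrong model.

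Every $M_t$ contains the true conditional distribution, as Theorem 2 of ZCT requires. Yet the bias of (2) is of exact order $N$ for small $t\neq0$, so their $O(1/n_t)$ remainder needs a further assumption. Their derivation treats the estimators of the conditional parameters as unbiased, whereas $\hat v$ is inconsistent here.

Independent REs behave differently.

**Proposition 1.** *In the same clustered design, let $K=\tau^2I$ with $\tau^2>0$. Let $M$ be a regular candidate without fixed effects whose set of covariance matrices is closed under positive scaling. Then $\mathrm{cAIC}(M)\ge\mathrm{cAIC}(M_0)-o_p(N)$.*

ZCT measure accuracy by the relative bias $\mathrm{RB}=\mathrm{BC}_{\rm est}/\mathrm{BC}_{\rm true}-1$, where
$$\mathrm{BC}_{\rm est}=\mathrm E(2p_c+2Na),\qquad \mathrm{BC}_{\rm true}=\mathrm{cAI}+2\,\mathrm E\log f(y\mid\hat\theta,\hat\Psi).$$

**Theorem 2.** *Let $\rho_n=(\sqrt n-\sqrt{n-1})^2$. Every candidate in a regular problem satisfies*
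$$\mathrm{BC}_{\rm est}\ge(1-\rho_n)\,\mathrm{BC}_{\rm true}-o(N).$$
*There are regular problems in which RB has a limit arbitrarily close to $-\rho_n$, with a candidate containing the true conditional distribution. There are also regular problems in which its limit is arbitrarily large.*

### 2.3 Efficiency of model selection

A wrong covariance may still predict well, so we next compare losses.

**Definition 2.** The *efficiency factor* of a selection rule $\hat\jmath$ is the infimum of the constants $C$ such that, in every regular problem with the given $n$,
$$L_{\hat\jmath}\le C\min_jL_j+O_p(\log N).$$

**Theorem 3.** *The efficiency factor of minimizing (2) is*
$$C(n)=\max\left\{\frac{2n}{2n-3},\ \frac{ne^{1/n}}{n-1}\right\}\quad\text{for }n>3/2,$$
*and is infinite for $1<n\le3/2$. For $n<3/2$, cAIC can, with probability tending to one, reject a true model with loss $o_p(N)$ in favor of a model with loss of order $N$.*

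Let $\mathcal V\subseteq\mathcal U$ be the span of the columns of all the $X_j$ and $Z_j$. Every candidate's joint likelihood, as a function of its parameters and REs, depends on $y$ only through
$$(P_{\mathcal V}y,\ \|y\|^2). \tag{6}$$
We call a possibly randomized rule *likelihood-based* if it uses the data only through (6). This class includes AIC, BIC, generalized cross-validation and (2). It also includes any modification of (2) by higher derivatives in the parameters and REs, or by a parametric bootstrap from the fitted candidates.

**Theorem 4.** *For every $n>1$, the infimum of the efficiency factor over likelihood-based rules is*
$$C_*(n)=\frac{n+\sqrt{n^2+4n-4}}{2(n-1)}.$$

An explicit rule approaches this bound. Choose $n'\in(1,n)$, and put
$$\bar s=\min_j\frac{\mathrm{RSS}_j}{1-2a_j+n'a_j^2}.$$
Let $i$ minimize $\mathrm{RSS}_j$, and let $k$ minimize $\mathrm{RSS}_j-(1-2a_j)\bar s$. The rule is
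$$\hat\jmath=k\ \text{ if }\ \mathrm{RSS}_k\le C_*(n')\,\mathrm{RSS}_i,\qquad \hat\jmath=i\ \text{ otherwise}. \tag{7}$$
Its factor is at most $C_*(n')$.

The restriction in Theorem 4 is necessary. Let $\hat\sigma_e^2=\|(I-P)y\|^2/(N-q)$ be the pure-error variance. Minimizing the Mallows criterion
$$\mathrm{RSS}_j+2\hat\sigma_e^2\operatorname{tr}S_j \tag{8}$$
has factor one (Appendix E). This rule is likelihood-based when $\mathcal V=\mathcal U$, but not in general.

**Table 1.** Sharp constants for $n$ observations per RE.

| $n$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Lower limit of RB, $-\rho_n$ | −0.268 | −0.172 | −0.101 | −0.056 | −0.026 |
| Factor of cAIC, $C(n)$ | ∞ | 4 | 2.09 | 1.53 | 1.23 |
| Best likelihood-based factor, $C_*(n)$ | 3.56 | 2.41 | 1.78 | 1.43 | 1.20 |

## 3 An age–year–cohort example

### 3.1 Construction

Let $q=\lfloor N/n\rfloor$, and split $\mathcal U$ into orthogonal subspaces $E_1,\dots,E_4$ with projections $P_1,\dots,P_4$. The first three have a common dimension $d$, with $d\to\infty$ and $d/N\to0$. For integer $n$, one can take a $(d+1)\times(d+1)$ table of years by ages. Then $E_1,E_2,E_3$ are the contrasts between years, cyclic cohorts and ages, and $E_4$ holds the remaining cell effects.

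The true model has $\sigma^2=1$ and
$$\mu\sim N\{0,\ (N/d)(b_1P_1+b_2P_2+b_3P_3)\}.$$
There are two candidates, both without fixed effects and with $\delta^2$ and $v$ estimated.

- $M_A$ has $G=\delta^2(P_1+P_2)$ if $b_2>0$, and $G=\delta^2P_1$ if $b_2=0$.
- $M_B$ has $G=\delta^2\{D(P_1+P_3)+P_4\}$, for a fixed $D\ge1$.

Thus $M_A$ omits the age effects, while $M_B$ omits the cohort effects and includes a spurious interaction. The problem is regular.

**Lemma 3.** *Let $s\in(0,1)$ and $b_2,b_3\ge0$. For every sufficiently large $D$ there is $b_1>0$ such that, in probability,*
$$(a_A,m_A)\to(0,\ b_3),\qquad (a_B,m_B)\to(\gamma s,\ \gamma s^2+b_2+\zeta),$$
*where $\zeta>0$ and $\zeta\to0$ as $D\to\infty$.*

The proof is in Appendix F. Below we write $\alpha=\gamma s$, which can be any point of $(0,\gamma)$, so that $\gamma s^2=n\alpha^2$.

### 3.2 Lower bounds for conditional AIC

*Sharpness in Theorem 2.* By Lemmas 1–3 and Eq. (C.1), the relative bias of $M_B$ tends to
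$$\frac{1-2\alpha+n\alpha^2+b_2+\zeta}{1-\alpha}-1.$$
This is unbounded as $b_2$ grows. For $b_2=0$ and $\alpha=1-\sqrt{1-\gamma}$, it tends to $-\rho_n$ as $\zeta\to0$. In that case $\mu$ lies in the range of the REs of $M_B$. ∎

*Lower bound in Theorem 3.* Write
$$\Phi(a,m)-1=w(a)\{m-g(a)\},\qquad w(a)=\frac{e^a}{1-a},\qquad g(a)=(1-a)e^{-a}-1+2a. \tag{9}$$
We have $g(0)=g'(0)=0$ and $g''(a)=(3-a)e^{-a}$. Hence $g$ is convex on $[0,1)$, $0<g(a)<3a^2/2$ on $(0,1)$, and $g(a)\sim3a^2/2$ as $a\to0$.

By (3) and (4), cAIC selects $M_B$ with probability tending to one if
$$w(\alpha)\{n\alpha^2+b_2+\zeta-g(\alpha)\}<b_3, \tag{10}$$
and selects $M_A$ under the reverse strict inequality.

First let $b_2=0$ and $n<3/2$. Then (10) holds with $b_3=0$, for small $\alpha$ and then small $\zeta$. Here $M_A$ is the true model and has loss $o_p(N)$, whereas $L_B/N\to n\alpha^2+\zeta$.

Next let $b_2=0$ and $n\ge3/2$. Take $b_3$ slightly above $w(\alpha)\{n\alpha^2-g(\alpha)\}$ and $\zeta$ small. Then $M_B$ is selected, and the limit of $L_B/L_A$ is arbitrarily close to
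$$\frac{n\alpha^2}{w(\alpha)\{n\alpha^2-g(\alpha)\}}.$$
As $\alpha\to0$, this tends to $2n/(2n-3)$, or to infinity if $n=3/2$.

Finally, take $b_2$ large and $b_3$ slightly below $w(\alpha)\{n\alpha^2+b_2-g(\alpha)\}$. Then $M_A$ is selected, and the limit of $L_A/L_B$ is arbitrarily close to $w(\alpha)$. As $\alpha\to\gamma$, this tends to $ne^{1/n}/(n-1)$. ∎

### 3.3 Lower bound for all likelihood-based rules

We construct two problems in which (6) has the same distribution. The constant $C_*=C_*(n)$ solves
$$(1-\gamma)C_*=1+\gamma/C_*. \tag{11}$$

Problem I is the example with $b_2=0$ and $b_3=\gamma/C_*$. Here $\mathcal V=E_1\oplus E_3\oplus E_4$. As $s\to1$ and $\zeta\to0$, the limit of $L_B/L_A$ tends to $C_*$. By Lemma 2, the limits of $\mathrm{RSS}_A/N$ and $\mathrm{RSS}_B/N$ tend to $1+\gamma/C_*$ and $1-\gamma$.

Problem II has the same candidates and a small error variance $\omega\in(0,1)$. Take $\mu$ from Problem I, and independent vectors $\varepsilon'\sim N\{0,(1-\omega)I\}$ and $\varepsilon''\sim N(0,\omega I)$. For a unit vector $e_2\in E_2$, put
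$$\mu'=\mu+P_{\mathcal V}\varepsilon'+\|(I-P_{\mathcal V})\varepsilon'\|\,e_2,\qquad y'=\mu'+\varepsilon''.$$
This problem is regular, with non-Gaussian REs.

The vector $P_{\mathcal V}y'$ has the same law as $P_{\mathcal V}y$, and it is independent of $\|(I-P_{\mathcal V})y'\|$. By rotational invariance of $\varepsilon''$, this norm has the law of $\|(I-P_{\mathcal V})(\varepsilon'+\varepsilon'')\|$. Therefore (6) has the same law in both problems, and so do the residual sums of squares.

In Problem II, $|L_j^{1/2}-\mathrm{RSS}_j^{1/2}|\le\|\varepsilon''\|$ and $\|\varepsilon''\|^2/N\to\omega$. So $L_A/L_B$ can be made arbitrarily close to $(1+\gamma/C_*)/(1-\gamma)=C_*$, with probability tending to one.

Given $C<C_*$, we can thus fix the constants so that, for some $\eta>0$ and with probability tending to one,
$$L_B>CL_A+\eta N\ \text{ in Problem I},\qquad L_A>CL_B+\eta N\ \text{ in Problem II}.$$
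A likelihood-based rule selects $M_B$ with the same probability in both problems. In one of them, it therefore selects the worse candidate with probability at least $1/2$ for infinitely many $N$. Its factor is at least $C_*$. ∎

## 4 Conclusion

For correlated REs in small clusters, improving the evaluation of cAI does not lead to identification of the true covariance. The cause is the estimated error variance. A small change in the covariance changes the loss only at second order, but it can change $\hat v$ at first order. The criterion and its target respond to that change with opposite signs.

For prediction, cAIC is within a bounded factor of the best candidate in all regular problems exactly when $n>3/2$. The factor is 4 for clusters of size two and about 2.09 for clusters of size three. Other likelihood-based criteria can lower these values to about 2.41 and 1.78, and no further. The latter bound uses candidates that all omit part of the mean. When pure-error replication is available, (8) removes the loss of efficiency.

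These results are asymptotic, and Theorems 2–4 describe worst cases. They do not conflict with the small biases that ZCT report under correct specification. The corresponding constants for non-Gaussian responses remain open.

## Appendix A. Derivation of Eqs. (3) and (4)

Throughout the appendices we rescale so that $\sigma^2=1$.

*Proof of Lemma 1.* Let $V=G+vI$ and $r=y-X\hat\beta$. Then $V^{-1}=(I-S)/v$ and $y-\hat\mu=(I-S)r$. The score equation for $v$ is $\operatorname{tr}V^{-1}=r^\top V^{-2}r$, which gives $\hat v(N-\operatorname{tr}S)=\mathrm{RSS}$.

Since $-\ddot l_r=\Sigma^{-1}$ and $-\ddot l_j=Z^\top Z/v+\Sigma^{-1}$,
$$\dim\Psi-\operatorname{tr}(\ddot l_j^{-1}\ddot l_r)=\operatorname{tr}\{(Z^\top Z+v\Sigma^{-1})^{-1}Z^\top Z\}=\operatorname{tr}S.$$
Substituting into $-2\log f=N\log(2\pi\hat v)+\mathrm{RSS}/\hat v$ gives (3). ∎

*Proof of Lemma 2.* We have $H=S+(I-S)^{1/2}\Pi(I-S)^{1/2}$, where $\Pi$ is the projection onto the columns of $(I-S)^{1/2}X$. The range of $H$ lies in $\mathcal U$. Hence $0\le S\le H\le P$ and $\operatorname{tr}H-\operatorname{tr}S=O(1)$. In particular, $m=O_p(1)$.

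We use Lemma 1 of Laurent and Massart (2000), which gives, for $0\le A\le I$,
$$\Pr\{|\varepsilon^\top A\varepsilon-\operatorname{tr}A|>2\|A\|_F\sqrt x+2x\}\le2e^{-x}. \tag{A.1}$$
Condition on $\mu$, and fix $H'$ in the net. Put $b=(I-H')\mu$ and $R'=\|b\|^2+\operatorname{tr}H'^2$. Define
$$L'=\|H'y-\mu\|^2=\|b\|^2-2b^\top H'\varepsilon+\varepsilon^\top H'^2\varepsilon,$$
$$W'=\varepsilon^\top(H'y-\mu)=\varepsilon^\top H'\varepsilon-b^\top\varepsilon.$$
By (A.1) and the Gaussian tail bound, both $|L'-R'|$ and $|W'-\operatorname{tr}H'|$ are at most $4\sqrt{R'x}+2x$, with probability at least $1-8e^{-x}$. Take $x$ to be a large multiple of $\log N$, so that these bounds hold over the whole net with probability tending to one.

Now choose $H'$ within $1/N$ of the fitted $H$, and put $W=\varepsilon^\top(\hat\mu-\mu)$. As $\|y\|$, $\|\mu\|$ and $\|\varepsilon\|$ are $O_p(\sqrt N)$, the differences $L-L'$, $W-W'$ and $Na-\operatorname{tr}H'$ are $O_p(1)$. For any $\eta_1\in(0,1)$, the bound $4\sqrt{R'x}\le\eta_1R'+4x/\eta_1$ then gives
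$$|L-R'|\le\eta_1R'+O_p(\log N),\qquad |W-Na|\le\eta_1R'+O_p(\log N).$$
Since $H'$ has rank at most $q$, the Cauchy–Schwarz inequality gives
$$Nna^2\le(\operatorname{tr}H'+1)^2/q\le R'+3. \tag{A.2}$$
It follows that
$$Na|\tilde\sigma^2-1|\le\eta_1Na^2+N(\tilde\sigma^2-1)^2/(4\eta_1)\le\eta_1R'+O_p(1).$$
Finally, $\mathrm{RSS}=N\tilde\sigma^2-2W+L$. Therefore
$$N\tilde\sigma^2|\tilde m-m|=2|Na\tilde\sigma^2-W|\le4\eta_1R'+O_p(\log N).$$
Combine this and (A.2) with $R'\le L/(1-\eta_1)+O_p(\log N)$ and $\tilde\sigma^2\to1$. Taking $\eta_1$ small proves (4). ∎

*Uniform integrability.* Put $Y_0=\|(I-P)\varepsilon\|^2/N$. Its reciprocal has bounded moments of any fixed order for large $N$. We have
$$Y_0\le\hat v\le\|y\|^2/(N-q),\qquad \mathrm{RSS}/\hat v\le N,\qquad L\le2\,\mathrm{RSS}+2\|\varepsilon\|^2.$$
Thus $\log\hat v$, $1/\hat v$ and $L/(N\hat v)$ are bounded in $L^2$. This justifies each passage from limits in probability to expectations below.

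## Appendix B. Derivation of Eq. (5) and proof of Proposition 1

*Proof of Theorem 1.* The matrices $ZKZ^\top$ and $Z\psi(t,K)Z^\top$ have a common eigenbasis, in which the coordinates of $y$ are independent. Let $(x,x_t)$ equal $(nk,n\psi(t,k))$ with probability $\gamma$, where $k\sim F$, and equal $(0,0)$ otherwise.

Up to a constant, $-2/N$ times the marginal log-likelihood converges in probability to
$$\Lambda_t(\delta^2,v)=\mathrm E\{\log h+(1+x)/h\},\qquad h=v+\delta^2x_t.$$
Pointwise convergence follows from Chebyshev's inequality. It is uniform on compact subsets of $[0,\infty)\times(0,\infty)$, because the derivatives there are bounded by a multiple of $1+\|y\|^2/N$.

For some $x_->0$ and all small $t$, the sample criterion is at least
$$(1-\gamma)\log v+Y_0/v+\gamma\log(v+\delta^2x_-),$$
and $Y_0\to1-\gamma$. The same bound holds for $\Lambda_t$, with $1-\gamma$ in place of $Y_0$. All minimizers therefore lie in a fixed compact set, with probability tending to one.

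Put $s=x/(1+x)$. The function $\Lambda_0$ is minimized only when $h=1+x$ almost surely, that is, at $(1,1)$. Its Hessian there is $\mathrm E\{(s,1-s)^\top(s,1-s)\}$, which is positive definite because $s$ is not constant. By compactness and the implicit function theorem, $\Lambda_t$ has a unique minimizer $(\delta^2(t),v(t))$ for small $t$. It is smooth in $t$, and the MMLE converges to it.

Let dots denote derivatives in $t$ at zero. The score equations are $\mathrm E\{(x_t,1)(h-1-x)/h^2\}=0$. Differentiating them shows that
$$\dot h/h=\dot v+\beta_0s+\chi s$$
is orthogonal to both $1$ and $s$. Here $\beta_0$ is a constant, and we set $\chi=0$ when $x=0$. Eliminating $\beta_0$ gives
$$\dot v\operatorname{Var}(s)=\mathrm E(\chi s^2)\,\mathrm Es-\mathrm E(\chi s)\,\mathrm Es^2=\tfrac12\mathrm E\{ss'(\chi-\chi')(s-s')\},$$
where $(s',\chi')$ is an independent copy of $(s,\chi)$. The right side is negative, because $\chi$ strictly decreases in $k$, $s$ strictly increases in $k$, and $F$ is not a point mass. Hence
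$$\kappa:=-\dot v\,\mathrm Es=\frac{\mathrm Es\,\{\mathrm E(\chi s)\,\mathrm Es^2-\mathrm E(\chi s^2)\,\mathrm Es\}}{\operatorname{Var}(s)}>0. \tag{B.1}$$

Put $s_t=\delta^2(t)x_t/\{v(t)+\delta^2(t)x_t\}$. Then $a\to a(t)=\mathrm Es_t$ and $\mathrm{RSS}/N\to\mathrm E\{(1-s_t)^2(1+x)\}$. By Lemma 2, $L/N$ tends to
$$m(t)=\mathrm E\{(1-s_t)^2(1+x)\}-1+2a(t)=a(0)+\mathrm E\{(1+x)(s_t-s)^2\}.$$
Thus $m(0)=a(0)$ and $\dot m=0$. Lemma 1 gives $v(t)\{1-a(t)\}=1+m(t)-2a(t)$, and so $\dot a=-\{1-a(0)\}\dot v$. By (1) and (3),
$$\mathcal C(t)=\log\{2\pi v(t)\}+1+a(t),\qquad \mathcal I(t)=\log\{2\pi v(t)\}+\{1+m(t)\}/v(t).$$
These agree at zero. Their derivatives there are
$$\dot{\mathcal C}=\dot v+\dot a=a(0)\dot v=-\kappa,\qquad \dot{\mathcal I}=\dot v-\{1+a(0)\}\dot v=\kappa.\qquad∎$$

*Proof of Proposition 1.* Put $h=1+n\tau^2$, so that $y\sim N(0,hP+I-P)$. The convergence argument above does not use nondegeneracy of $F$. For $M_0$ it gives $\hat v\to1$ and $a\to a_0=\gamma(1-1/h)$.

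For $M$, stationarity under a common rescaling of $\Sigma$ and $v$ gives $\hat v=y^\top(I-S)y/N$. By (A.1) and (A3),
$$y^\top(I-S)^iy/N=1-\gamma+h\operatorname{tr}\{(P-S)^i\}/N+o_p(1),\qquad i=1,2.$$
Put $z=h(1-a/\gamma)\in[0,h]$. The case $i=1$ gives $\hat v=1-\gamma+\gamma z+o_p(1)$. The case $i=2$, with Lemma 1 and the Cauchy–Schwarz inequality, gives
$$\hat v(1-a)\ge1-\gamma+\gamma z^2/h-o_p(1).$$
Together these say that $\gamma(1-\gamma)(z-1)(1-z/h)\ge-o_p(1)$. Hence, up to $o_p(1)$, we have $1\le\hat v\le h$ and $a-a_0=-(\hat v-1)/h$. By (3), the difference of the criteria divided by $N$ is, up to $o_p(1)$,
$$\log\hat v-(\hat v-1)/h\ge(\hat v-1)(1/\hat v-1/h)\ge-o_p(1).\qquad∎$$

## Appendix C. Proof of the inequality in Theorem 2

Lemma 2 gives $\tilde m-m=o_p(1)$, and so $(N+L-\mathrm{RSS})/N=2a+o_p(1)$. By (1) and uniform integrability,
$$\mathrm{BC}_{\rm true}/N=\mathrm E(2a/\hat v)+o(1),\qquad \mathrm{BC}_{\rm est}/N=\mathrm E(2a)+o(1). \tag{C.1}$$
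By Lemmas 1 and 2, $\hat v\ge(1-2a+na^2)/(1-a)-o_p(1)$. With $b=1-a$, this ratio equals
$$nb+(n-1)/b-2(n-1)\ge2\sqrt{n(n-1)}-2(n-1)=1-\rho_n,$$
with equality at $b=\sqrt{1-\gamma}$. Hence $(1-\rho_n)\mathrm E(2a/\hat v)\le\mathrm E(2a)+o(1)$. ∎

## Appendix D. Proof of the upper bound in Theorem 3

Let $n>3/2$. We first prove a deterministic statement: if $a_0,a_1\in[0,1/n]$, $m_0\ge0$ and $m_1\ge na_1^2$, then
$$\Phi(a_1,m_1)\le\Phi(a_0,m_0)\quad\Longrightarrow\quad m_1\le C(n)m_0. \tag{D.1}$$
We may assume $m_0<m_1$. Write $\Phi_i=\Phi(a_i,m_i)$. The function $w$ is increasing, and (9) gives $\Phi_0-1\le w(a_0)m_0$. If $\Phi_1\ge1+m_1$, it follows that $m_1\le w(1/n)m_0$, as required.

Suppose instead that $\Phi_1<1+m_1$, which forces $a_1>0$. Since $1-1/w(a)=2a-g(a)$, we have
$$\Phi(a,m)-1-m=w(a)\{2am-(1+m)g(a)\}.$$
For $a>0$, the inequality $\Phi(a,m)<1+m$ is therefore equivalent to $g(a)/a>2m/(1+m)$. The ratio $g(a)/a$ increases, by convexity. So the inequality persists when $a$ increases or $m$ decreases.

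If $a_0>a_1$, this shows that $\Phi_0-1<m_0$. If $a_0\le a_1$, then $\Phi_0-1\le w(a_0)m_0$. In both cases $\Phi_0-1\le w(a_1)m_0$. On the other hand, $g(a_1)\le3a_1^2/2\le3m_1/(2n)$, so
$$\Phi_1-1\ge w(a_1)\{1-3/(2n)\}m_1.$$
Hence $m_1\le2nm_0/(2n-3)$, which proves (D.1).

Now let $\hat\jmath$ minimize cAIC, and fix $n'\in(3/2,n)$. By (3), every candidate $j$ satisfies
$$\Phi(a_{\hat\jmath},\tilde m_{\hat\jmath})\le\Phi(a_j,\tilde m_j)+O_p(1/N).$$
By (4), there is a nonnegative $\xi=O_p(N^{-1}\log N)$ such that $\tilde m_j+\xi\ge n'a_j^2$ for all $j$. Since $1\le\partial\Phi/\partial m\le w(\gamma)$, there is $\xi'\ge\xi$ of the same order with
$$\Phi(a_{\hat\jmath},\tilde m_{\hat\jmath}+\xi)\le\Phi(a_j,\tilde m_j+\xi').$$
Applying (D.1) with $n'$ gives $\tilde m_{\hat\jmath}\le C(n')\tilde m_j+O_p(N^{-1}\log N)$. By (4), the efficiency factor is at most $C(n')(1+\eta)/(1-\eta)$. Let $\eta\to0$ and $n'\to n$. ∎

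## Appendix E. Efficiency of the rules (7) and (8)

*Upper bound in Theorem 4.* Put $C=C_*(n')$ and $R_j=\mathrm{RSS}_j/(N\tilde\sigma^2)$. Define
$$\ell_j(x)=R_j-(1-2a_j)x,\qquad \bar x=\min_j\frac{R_j}{1-2a_j+n'a_j^2}.$$
The denominators are at least $1-1/n'>0$. We have $\ell_j(1)=\tilde m_j$ and $\ell_j(\bar x)\ge n'a_j^2\bar x\ge0$. In (7), the index $i$ minimizes $\ell_j(0)$ and the index $k$ minimizes $\ell_j(\bar x)$.

We claim that either $R_k\le CR_i$ or $\ell_i(\bar x)\le C\ell_k(\bar x)$. Suppose that the second inequality fails, and put $z=\ell_i(\bar x)/\bar x\ge n'a_i^2$. Then $R_k/\bar x<1+z/C$ and $R_i/\bar x=z+1-2a_i$. Consequently,
$$(CR_i-R_k)/\bar x>C-1-2Ca_i+(C-1/C)n'a_i^2.$$
The right side decreases in $a_i$ on $[0,1/n']$. It vanishes at $1/n'$, by (11) applied with $n'$. This proves the claim.

The selected candidate therefore satisfies $\ell_{\hat\jmath}(x)\le C\ell_j(x)$ for every $j$, at both $x=0$ and $x=\bar x$. By linearity, the inequality holds on $[0,\bar x]$. By (4), $\bar x\ge1-O_p(N^{-1}\log N)$. Evaluating at $x=\min(1,\bar x)$ gives
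$$\tilde m_{\hat\jmath}\le C\tilde m_j+O_p(N^{-1}\log N).$$
Another application of (4) bounds the factor by $C_*(n')$, which tends to $C_*(n)$ as $n'\to n$. ∎

*The rule (8).* Divided by $N\tilde\sigma^2$, the criterion equals $1+\tilde m_j+2a_j\Delta$, where $\Delta=\hat\sigma_e^2/\tilde\sigma^2-1=O_p(N^{-1/2})$. For each $\eta>0$, (4) gives
$$|2a_j\Delta|\le\eta a_j^2+\Delta^2/\eta\le\eta\tilde m_j+O_p(N^{-1}\log N).$$
Letting $\eta\to0$ shows that the factor is one. ∎

## Appendix F. Proof of Lemma 3

Put $Y_i=\|P_iy\|^2/N$. In probability,
$$(Y_0,Y_1,Y_2,Y_3,Y_4)\to(1-\gamma,\ b_1,\ b_2,\ b_3,\ \gamma).$$

For $M_A$, write $G=\delta^2P_A$, where $P_A$ has rank $d_A\le2d$. With probability tending to one, the MMLE satisfies
$$\hat v=\frac{\|(I-P_A)y\|^2}{N-d_A}\to1+b_3,\qquad \hat v+\hat\delta^2=\frac{\|P_Ay\|^2}{d_A}\to\infty.$$
Thus $S=\{1-o_p(1)\}P_A$, which gives $a_A\to0$ and $L_A/N\to b_3$.

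For $M_B$, put $\lambda=\delta^2/v$. After profiling out $v$, the MMLE minimizes
$$\log\left(\frac{Y_1+Y_3}{1+\lambda D}+\frac{Y_4}{1+\lambda}+Y_0+Y_2\right)+\frac{2d}{N}\log(1+\lambda D)+\frac{q-3d}{N}\log(1+\lambda).$$
This is at least $\log Y_0+\{(q-3d)/N\}\log(1+\lambda)$, so $\hat\lambda=O_p(1)$. With $B=b_1+b_3$, it converges uniformly on compact sets to
$$Q(\lambda)=\log\left(\frac{B}{1+\lambda D}+\frac{\gamma}{1+\lambda}+1-\gamma+b_2\right)+\gamma\log(1+\lambda).$$

In terms of $\nu=\log(1+\lambda)\ge0$,
$$\frac1{1+\lambda D}=\frac1D\sum_{i\ge1}(1-1/D)^{i-1}e^{-i\nu}.$$
The argument of the first logarithm in $Q$ is thus a positive combination of exponentials in $\nu$, with at least two distinct exponents. Hence $Q$ is strictly convex in $\nu$, and any stationary point is its unique global minimizer.

The point $\lambda=s/(1-s)$ is stationary exactly when
$$\frac{B}{1+\lambda D}\left\{\frac{D}{1+\lambda D}-\gamma(1-s)\right\}=\gamma(1-s)\{(1-\gamma)s+b_2\}.$$
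Define $B$ by this equation. As $D\to\infty$, the term in braces on the left tends to $(1-s)(1/s-\gamma)>0$. So $B/(1+\lambda D)$ has a finite positive limit. Consequently $b_1=B-b_3>0$ for large $D$, and
$$\zeta:=B/(1+\lambda D)^2\to0.$$

For this choice of $b_1$, we have $\hat\lambda\to s/(1-s)$ in probability. The limiting fit multiplies $E_4$ by $s$, $E_2$ by zero, and $E_1\oplus E_3$ by $\lambda D/(1+\lambda D)$. These components contribute $\gamma s^2$, $b_2$ and $\zeta$ to the limit of $L_B/N$. Finally, $a_B\to\gamma s$, because $d/N\to0$. ∎
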